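# Conservative optimality gap estimators exist exactly for continuous risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical certificates for a candidate solution of a stochastic program rest on an upward biased estimator of its optimality gap. Van Beesten, Koning and Morton obtained one, using an additional sample, for risk measures that are minima of expectations. We determine the full range of such results. A law invariant monetary risk measure admits upward biased gap estimators with vanishing bias if and only if it is continuous under bounded convergence. No convexity is needed, of either the risk measure or the program. Our estimator uses one sample, is nonnegative, and needs no bound on the costs. For Lipschitz risk measures its error is $O(n^{-1/2})$, and at differentiable problems it is within $o(n^{-1/2})$ of the plug-in estimator. It also extends the single- and two-replication procedures to all continuous risk measures.

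**Keywords** Stochastic programming · Risk measures · Optimality gap · One-sided bias

## 1 Introduction

We study the program
$$z^*:=\min_{x\in\mathcal X}\rho(F_x), \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is nonempty and compact, and $F_x$ is the distribution function (cdf) of a random cost $f_x(\omega)$ that is continuous in $x$. The risk measure $\rho$ is law invariant, so we apply it to cdfs and to random variables alike. A candidate $\hat x\in\mathcal X$ has value $\hat z:=\rho(F_{\hat x})$ and optimality gap $G:=\hat z-z^*$.

An estimator of $G$ is *upward biased* if its mean is at least $G$ whatever the distribution of the scenarios. Replicating such an estimator gives a confidence bound on $G$. Theorem 1 of van Beesten, Koning and Morton [1] provides one when
$$\rho(Y)=\min_{u\in\mathcal U}\mathbb E[r(Y,u)]. \tag{2}$$
Every such $\rho$ is concave in the cdf, a property that even coherent risk measures may lack. An extension in [1] treats coherent measures, but we show in Section 2 that its bias need not vanish.

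Call $\rho$ *continuous* if $\rho(Y_j)\to\rho(Y)$ whenever the $Y_j$ are uniformly bounded and converge to $Y$ in distribution. For convex risk measures this is the Lebesgue property [17]. It holds for every real-valued convex risk measure on $L^p$ with $p<\infty$ [18], for entropic risk and mean-variance, and for every distortion risk measure with a continuous distortion, concave or not. Call $\rho$ *monetary* if it is monotone and $\rho(Y+c)=\rho(Y)+c$ for constants $c$.

We strengthen the theorem of [1] in three ways.

1. **Scope.** Every continuous $\rho$ has an upward biased gap estimator, and no additional sample is required (Theorem 1).
2. **Accuracy.** This estimator converges to $G$ in mean. At differentiable problems it agrees to first order with the plug-in estimator computed from all the data (Theorem 2).
3. **Sharpness.** For monetary $\rho$, continuity is also necessary for upward biased estimators with vanishing bias to exist (Theorem 3).

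Section 3 constructs the estimator, and Section 4 turns it into confidence bounds. Section 5 treats quality and computation. Section 6 proves necessity.

## 2 Existing optimality gap estimators

### 2.1 Existing literature

Let $\omega^1,\dots,\omega^n$ be i.i.d. scenarios, and let $F_{n,x}$ be the empirical cdf of $f_x$. The plug-in estimator is
$$G_n:=\rho(F_{n,\hat x})-\min_{x\in\mathcal X}\rho(F_{n,x}).$$
It is upward biased when $\rho=\mathbb E$ [2,3]. This fact underlies the multiple replications procedure [2] and the bagging bounds of [5]. Procedures with one or two replications are due to [4].

Under (2), both terms of $G_n$ are biased downward. The remedy in [1] is to fit $u$ on an independent sample of size $m$. The resulting extra bias is shown there to vanish for regular expectation quadrangles and for finite mixtures of conditional values-at-risk (CVaR). Representation (2) also underlies the multistage upper bounds of [6]; see [7] on the role of concavity.

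For general risk measures, the plug-in estimator has been studied for consistency [8], rates [9] and limit laws [10]. Bootstrap corrections [11,12] evaluate its bias at one fitted distribution. None of these results fixes the sign of the bias at a finite sample size.

We instead maximize the bootstrap bias over all distributions, with a discount for distance from the data. This borrows from maximization over a confidence set [13] and from regularization by quadratic envelopes [14]. The link between semicontinuity and one-sided inference is due to Donoho [15]. For Bernoulli data, upper and lower polynomial envelopes of a continuous function appear in [16].

### 2.2 Coherent risk measures: a bias that does not vanish

Write $\rho_\mu:=\int_{[0,1)}\mathrm{CVaR}_\alpha\,d\mu(\alpha)$ and let $\rho=\sup_{\mu\in\mathcal M}\rho_\mu$, with $\mathcal M$ a convex set of probability measures. The estimator in [1, Section 6] is $\hat z_{n,m}-z^*_{n,\ell}$, where
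$$\hat z_{n,m}=\sup_{\mu\in\mathcal M}\int\Big(u_m(\alpha)+\frac{\sum_{i=1}^n(f_{\hat x}(\omega^i)-u_m(\alpha))^+}{n(1-\alpha)}\Big)d\mu(\alpha),\qquad z^*_{n,\ell}=\min_x\rho_{\mu_\ell}(F_{n,x}).$$
Here $u_m(\alpha)$ is the $\alpha$-quantile of $f_{\hat x}$ in an additional sample of size $m$. The measure $\mu_\ell$ maximizes the empirical value of $\rho_\mu(f_{\hat x})$ in an additional sample of size $\ell$. The quality of this estimator is left open in [1].

**Proposition 1 (Two failures).** *There are programs with bounded costs and continuous coherent $\rho$ in which*

(a) *$\mathbb E[\hat z_{n,m}]=\infty$ for all $n,m$;*

(b) *$G=0$, yet $\mathbb P(\hat z_{n,m}-z^*_{n,\ell}>1/3)\to1$ as $n,m,\ell\to\infty$.*

*Proof.* (a) Take the spectral measure with spectrum $\int_{[0,t]}(1-\alpha)^{-1}d\mu(\alpha)=\frac12(1-t)^{-1/2}$, and let $f_{\hat x}$ be uniform on $[0,1]$. For $\alpha>1-1/m$, $u_m(\alpha)$ is the maximum of the additional sample, and $(1-\alpha)^{-1}$ is not $\mu$-integrable over this range. So $\hat z_{n,m}=\infty$ whenever some $f_{\hat x}(\omega^i)$ exceeds that maximum. This has probability $n/(n+m)$.

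(b) Let $\mathcal M$ be the segment joining $\mu_1=\delta_{1/2}$ and $\mu_2=\frac12\delta_0+\frac12\delta_{7/8}$. Let $\mathcal X=\{0,1\}$ and $\hat x=0$, with $f_0$ Bernoulli$(1/2)$ and $f_1$ twice a Bernoulli$(1/8)$ variable. The pair $(\rho_{\mu_1},\rho_{\mu_2})$ equals $(1,3/4)$ at $x=0$ and $(1/2,9/8)$ at $x=1$. Hence $G=0$. With probability tending to one, $\mu_\ell=\mu_1$, so $z^*_{n,\ell}\to1/2$ in probability. Meanwhile $\hat z_{n,m}\ge\rho(F_{n,0})\to1$. ∎

## 3 A conservative estimator for continuous risk measures

If all costs were known to lie in a given interval, we could correct each term of $G_n$ by the largest plug-in bias over that interval. That correction would be large even at easy problems, and it is unavailable when the range is unknown. We therefore estimate the correction from the data.

### 3.1 A distance adapted to the risk measure

A *weight* is a locally bounded measurable function $w:\mathbb R\to[1,\infty)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(w(t)\,dt)$. Let $e_y:=\mathbf 1_{[y,\infty)}$ be the cdf of the constant $y$. Write $\mathcal F_k$ for the cdfs supported in $[-k,k]$, and $\mathcal F_c:=\bigcup_k\mathcal F_k$.

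We work on a class $\mathcal F\supseteq\mathcal F_c$ of cdfs $H$ with $\int w|H-e_0|\,dt<\infty$. Then $V(H):=\int wH(1-H)\,dt$ is finite. If $H_n$ is the empirical cdf of $n$ independent draws from $H$, then $\mathbb E H_n=H$ and
$$\mathbb E\|H_n-F\|^2=\|H-F\|^2+V(H)/n,\qquad F\in\mathcal F. \tag{3}$$

**Assumption A.** The function $\rho$ is continuous on $(\mathcal F,\|\cdot\|)$, and $|\rho(H)|\le C_0(1+\|H-e_0\|^2)$ on $\mathcal F$ for some $C_0$.

For bounded costs, this assumption asks for nothing beyond continuity. Section 5.2 gives explicit weights that also cover unbounded costs.

**Lemma 1 (Existence of a weight).** *If $\rho$ is continuous, then some weight satisfies Assumption A with $\mathcal F=\mathcal F_c$.*

*Proof.* The set $\mathcal F_{k+1}$ is weakly compact, and on it weak convergence coincides with $L^2(dt)$ convergence of cdfs. So $\rho$ is bounded and uniformly continuous there. Hence, for each integer $k\ge0$, there is $w_k\ge1$ with
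$$|\rho(H)-\rho(H')|\le2^{-k}\Big(1+w_k\int(H-H')^2dt\Big),\qquad H,H'\in\mathcal F_{k+1}.$$
Set $w=w_k$ on $I_k:=\{t:k\le|t|<k+1\}$.

For $H\in\mathcal F_c$, let $H^k$ be the cdf obtained by clipping to $[-k,k]$. Then $H^0=e_0$, and $H^k=H$ for large $k$. Also $H^{k+1}-H^k=(H-e_0)\mathbf 1_{I_k}$ almost everywhere. Telescoping gives
$$|\rho(H)-\rho(H^j)|\le2^{1-j}\big(1+\|H-e_0\|^2\big),\qquad j\ge0.$$
The case $j=0$ is the growth bound. Each map $H\mapsto\rho(H^j)$ is norm continuous, because $\int(H^j-F^j)^2dt\le\|H-F\|^2$. These maps converge to $\rho$ uniformly on bounded sets, so $\rho$ is norm continuous. ∎

### 3.2 The estimator

Under Assumption A, define
$$b_n(H):=\rho(H)-\mathbb E[\rho(H_n)],\qquad q_n(H,F):=1+V(H)+n\|H-F\|^2,$$
$$\kappa_n^\pm(F):=\sup_{H\in\mathcal F}\frac{\pm b_n(H)}{q_n(H,F)},\qquad\kappa_n:=\max\{\kappa_n^+,\kappa_n^-\}.$$
Thus $\kappa_n^+(F)$ and $\kappa_n^-(F)$ are the largest downward and upward biases of the plug-in estimator, discounted by distance from $F$. They depend only on $\rho$, $w$, $\mathcal F$ and $n$. Both are nonnegative, since $b_n(e_0)=0$.

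**Lemma 2 (Properties of $\kappa_n$).** *Let Assumption A hold, and let $F,F'\in\mathcal F$.*

(a) *If a continuous affine function $a$ and a constant $c$ satisfy*
$$|\rho(H)-a(H)|\le c\,\big(1+n\|H-F\|^2\big)\quad\text{for all }H\in\mathcal F, \tag{4}$$
*then $\kappa_n(F)\le2c$.*

(b) *The functions $\kappa_n^\pm$ are finite and continuous, and*
$$\kappa_n^\pm(F')\le\big(1+\sqrt n\,\|F-F'\|\big)^2\kappa_n^\pm(F).$$

*Proof.* (a) Since $\mathbb E[a(H_n)]=a(H)$, applying (4) to $H$ and to $H_n$ and using (3) gives
$$|b_n(H)|\le c\,\big(2+2n\|H-F\|^2+V(H)\big)\le2c\,q_n(H,F).$$

(b) The growth bound gives (4) with $a=0$ and some finite $c$. By the triangle inequality and $q_n\ge1$,
$$\sqrt{q_n(H,F)}\le\sqrt{q_n(H,F')}+\sqrt n\,\|F-F'\|\le\big(1+\sqrt n\,\|F-F'\|\big)\sqrt{q_n(H,F')}.$$
This proves the inequality. Exchanging $F$ and $F'$ gives continuity. ∎

Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $F'_x$ and $F''_x$ be their empirical cdfs of $f_x$. Define
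$$\begin{aligned}
\Delta_n^\pm(x)&:=\kappa_n^\pm(F'_x)\,\big(1+n\|F''_x-F'_x\|^2\big),\\
U_n&:=\rho(F_{n,\hat x})+\Delta_n^+(\hat x),\\
L_n(x)&:=\rho(F_{n,x})-\Delta_n^-(x),\\
\bar G_n&:=U_n-\min_{x\in\mathcal X}L_n(x).
\end{aligned}\tag{5}$$
The split enters only the margins $\Delta_n^\pm$; the plug-in terms use all $n$ scenarios. By Lemma 2, $L_n$ is continuous in $x$. So the minimum is attained and $\bar G_n$ is measurable.

**Theorem 1 (Upward bias of $\bar G_n$).** *Let Assumption A hold, with $F_x\in\mathcal F$ for all $x$. For every $n\ge2$ we have $\bar G_n\ge G_n\ge0$ and*
$$\mathbb E[U_n]\ge\hat z,\qquad\mathbb E[L_n(x)]\le\rho(F_x)\ \text{ for all }x,\qquad\mathbb E[\bar G_n]\ge G.$$
*In particular, for every continuous $\rho$, one estimator is upward biased for all programs with bounded costs.*

*Proof.* The margins are nonnegative, so $\bar G_n\ge G_n\ge0$. Fix $x$ and condition on the first part of the sample. By (3),
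$$\mathbb E\big[1+n\|F''_x-F'_x\|^2\,\big|\,F'_x\big]=1+n\|F_x-F'_x\|^2+\frac{n}{\lceil n/2\rceil}V(F_x)\ge q_n(F_x,F'_x).$$
Taking $H=F_x$ in the definition of $\kappa_n^\pm(F'_x)$ now gives
$$\mathbb E[\Delta_n^\pm(x)\mid F'_x]\ge\kappa_n^\pm(F'_x)\,q_n(F_x,F'_x)\ge\pm b_n(F_x).$$
Since $\mathbb E[\rho(F_{n,x})]=\rho(F_x)-b_n(F_x)$, the claims about $U_n$ and $L_n$ follow. Finally, $\bar G_n\ge U_n-L_n(x)$ for every $x$, so $\mathbb E[\bar G_n]\ge\hat z-\rho(F_x)$ for every $x$. The last assertion follows from Lemma 1. ∎

*Remark 1.* The proof still works if $\kappa_n^\pm$ are replaced by continuous upper bounds.

*Remark 2.* Under (2) we have $b_n\ge0$, so $\kappa_n^-=0$ and $\bar G_n=G_n+\Delta_n^+(\hat x)$. The usual sample problem is then solved unchanged, and a scalar is added. For $\rho=\mathbb E$ we recover $\bar G_n=G_n$. Within class (2), the estimator of [1] keeps the advantage of requiring only first moments of $r(f_x,u)$.

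*Remark 3.* Variance-reducing designs, which [1] allows, can also be used. Let $F'_x$ and $F''_x$ come from two independent samples, assuming only $\mathbb EF''_x=F_x$. Let $c_n(F)$ be the infimum of the constants $c$ for which (4) holds with some $a$. It is continuous, by the argument for Lemma 2(b). Conditionally on the first sample, (4) and Jensen's inequality give
$$\big|\mathbb E[\rho(F''_x)]-\rho(F_x)\big|\le2c_n(F'_x)\,\mathbb E\big[1+n\|F''_x-F'_x\|^2\big].$$
So (5) stays upward biased with $F''_x$ in place of $F_{n,x}$ and $2c_n$ in place of $\kappa_n^\pm$.

## 4 Probabilistic upper bounds on the optimality gap

Whether the procedures of [4] extend to coherent risk measures is left open in [1], because the risk-neutral reformulation used there requires (2). Theorem 1 supplies a different reformulation.

**Recipe.**

1. Fix $n\ge2$ and regard a batch of $n$ scenarios as one scenario.
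2. Add an isolated point $\hat y$ to $\mathcal X$. Give $\hat y$ the cost $U_n$, and give each $x\in\mathcal X$ the cost $L_n(x)$.
3. Using $N$ independent batches, apply a risk-neutral procedure to the candidate $\hat y$. Return its bound $B^\alpha$.

**Proposition 2 (Validity of the recipe).** *Let $\rho$ be continuous and the costs bounded. The gap $\Gamma_n$ of $\hat y$ in the risk-neutral program satisfies $G\le\Gamma_n\le\mathbb E[\bar G_n]$. For $0<\alpha<1/2$, the single- and two-replication procedures give*
$$\liminf_{N\to\infty}\mathbb P(G\le B^\alpha)\ge1-\alpha.$$

*Proof.* Since $U_n\ge L_n(\hat x)$, we have $\Gamma_n=\mathbb E[U_n]-\min_x\mathbb E[L_n(x)]$. This is at least $G$ by Theorem 1. It is at most $\mathbb E[\bar G_n]$ because a mean of minima is at most the minimum of the means.

By [4], the procedures cover a risk-neutral gap with asymptotic probability at least $1-\alpha$ under three conditions: the decision set is compact, the cost is continuous in the decision, and the supremum of the squared cost is integrable. The first two hold by construction. For the third, all empirical cdfs lie in one compact set $\mathcal F_k$, on which $\rho$ and $\kappa_n^\pm$ are bounded. ∎

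The multiple replications procedure [2] applies directly to independent copies of $\bar G_n$. Under the hypotheses of Theorem 2 below, $\Gamma_n\to G$, so the reformulation loses nothing as the batch size grows.

## 5 Quality and tractability

### 5.1 Quality

**Assumption B.** There are $\gamma>0$ and a random variable $M$ with $\mathbb E[M^3]<\infty$ such that, for all $x,x'\in\mathcal X$,
$$\|e_{f_x}-e_0\|^2\le M,\qquad\|e_{f_x}-e_{f_{x'}}\|^2\le M|x-x'|^\gamma.$$

Since $\|e_y-e_{y'}\|^2=|\int_y^{y'}w\,dt|$, this holds for every weight when the costs are bounded and uniformly Lipschitz in $x$.

**Lemma 3 (Uniform sampling error).** *Under Assumption B, $D_n:=\sup_x\|F_{n,x}-F_x\|$ satisfies $\sup_n\mathbb E[(\sqrt nD_n)^6]<\infty$.*

*Proof.* We use standard tools from [19]. Let $\sigma_i$ be independent random signs, and put
$$R(x):=n^{-1/2}\sum_i\sigma_i\big(e_{f_x(\omega^i)}-e_0\big),\qquad\bar M:=n^{-1}\sum_iM(\omega^i).$$
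By symmetrization, it suffices to bound $\mathbb E\sup_x\|R(x)\|^6$.

Condition on the sample and fix $p>\max\{6,2d/\gamma\}$. By the Kahane–Khintchine inequality, the $L^p$ norms of $\|R(x)\|$ and $\|R(x)-R(x')\|$ are at most $C\bar M^{1/2}$ and $C\bar M^{1/2}|x-x'|^{\gamma/2}$, respectively. Take $2^{-j}$-nets of $\mathcal X$ with $O(2^{jd})$ points, and link each point to its nearest point in the preceding net. Summing over levels bounds the $L^p$ norm of $\sup_x\|R(x)\|$ by
$$C'\bar M^{1/2}\sum_{j\ge0}2^{j(d/p-\gamma/2)}.$$
The series converges, and $\mathbb E[\bar M^3]\le\mathbb E[M^3]$. ∎

Call $\rho$ *strictly differentiable* at $F$ if, for some $g\in L^2(w\,dt)$,
$$\rho(H)-\rho(H')=\langle g,H-H'\rangle+o(\|H-H'\|)\quad\text{as }H,H'\to F\text{ in }\mathcal F.$$

**Theorem 2 (Quality of $\bar G_n$).** *Let the hypotheses of Theorem 1 and Assumption B hold.*

(a) *There is a constant $C$, depending only on the costs and the weight, such that*
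$$\mathbb E|\bar G_n-G_n|\le C\sup_x\kappa_n(F_x).$$
*The right side tends to zero, and $\mathbb E|\bar G_n-G|\to0$.*

(b) *If $\rho$ is Hölder continuous of order $\theta\in(0,1]$ on bounded subsets of $\mathcal F$, then $\mathbb E|\bar G_n-G|=O(n^{-\theta/2})$.*

(c) *Suppose also that $\theta=1$, and that $\rho$ is strictly differentiable at $F_{\hat x}$ and at $F_x$ for every optimal $x$. Then $\sqrt n\,\mathbb E|\bar G_n-G_n|\to0$.*

*Proof.* Let $D'$ and $D''$ be the uniform errors of the two parts of the sample, and put
$$Z_n:=(1+\sqrt nD')^2\big(1+n(D'+D'')^2\big).$$
Lemma 3 gives $\sup_n\mathbb E[Z_n^{3/2}]<\infty$. Lemma 2(b) gives $\Delta_n^\pm(x)\le Z_n\kappa_n(F_x)$ for all $x$. For any minimizer $x_n$ of $L_n$,
$$0\le\bar G_n-G_n\le\Delta_n^+(\hat x)+\Delta_n^-(x_n)\le Z_n\big(\kappa_n(F_{\hat x})+\kappa_n(F_{x_n})\big). \tag{6}$$

(a) The inequality follows from (6). Since $\|F_x-F_{x'}\|^2\le\mathbb E[M]\,|x-x'|^\gamma$, the set $K:=\{F_x:x\in\mathcal X\}$ is compact. By continuity and the growth bound, for each $\eta>0$ there is $C_\eta$ with
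$$|\rho(H)-\rho(F)|\le\eta+C_\eta\|H-F\|^2,\qquad F\in K,\ H\in\mathcal F. \tag{7}$$
Lemma 2(a), with the constant function $a=\rho(F)$, gives $\sup_K\kappa_n\le2(\eta+C_\eta/n)$. Hence $\sup_K\kappa_n\to0$. Taking $H=F_{n,x}$ in (7) gives
$$\mathbb E\sup_x|\rho(F_{n,x})-\rho(F_x)|\le\eta+C_\eta\mathbb E[D_n^2].$$
So the left side tends to zero, and $\mathbb E|G_n-G|\to0$.

(b) Write $r=\|H-F\|$. The right side of (7) can now be replaced by
$$Lr^\theta+Cr^2\le(Ln^{-\theta/2}+C/n)(1+nr^2)$$
for some constants $L,C$. The argument for (a) shows that $\sup_K\kappa_n$ and $\mathbb E|G_n-G|$ are both $O(n^{-\theta/2})$.

(c) Fix $\eta>0$ and a point $F$ of strict differentiability, with derivative $g$. There is $\delta>0$ such that the remainder in that definition is at most $\eta\|H-H'\|$ when $H,H'$ lie within $2\delta$ of $F$.

Let $\|F'-F\|\le\delta$, and put $a(H):=\rho(F')+\langle g,H-F'\rangle$ and $r:=\|H-F'\|$. Then $|\rho(H)-a(H)|$ is at most $\eta r$ if $r\le\delta$. If $r>\delta$, the growth bound makes it at most $Cr^2$, with $C$ independent of $F'$ and $H$. Since $r\le(1+nr^2)/(2\sqrt n)$, Lemma 2(a) gives
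$$\kappa_n(F')\le\eta/\sqrt n+2C/n. \tag{8}$$

The set $\mathcal X^*$ of optimal solutions is compact. So (8) holds, with one constant $C$, for $F'=F_x$ and all $x$ in a relatively open set $O\supseteq\mathcal X^*\cup\{\hat x\}$. Choose $\tau>0$ with $\rho(F_x)\ge z^*+\tau$ outside $O$, and let
$$A_n:=\Big\{\sup_x|L_n(x)-\rho(F_x)|\ge\tau/2\Big\}.$$
The proof of (a) shows that $\mathbb P(A_n)\to0$. Outside $A_n$, every minimizer $x_n$ lies in $O$. By (6),
$$\sqrt n\,\mathbb E|\bar G_n-G_n|\le2\big(\eta+2C/\sqrt n\big)\mathbb E[Z_n]+2\sqrt n\,\sup_K\kappa_n\cdot\mathbb E[Z_n\mathbf 1_{A_n}].$$
The last term vanishes, by the proof of (b) and Hölder's inequality. Let $n\to\infty$ and then $\eta\to0$. ∎

Part (c) does not require a unique optimal solution. It shows that $\sqrt n(\bar G_n-G)$ inherits any limit law of $\sqrt n(G_n-G)$.

*Remark 4 (The correction cannot be avoided).* Let $\rho$ be monetary and $\xi\sim H\in\mathcal F_k$. Consider two programs with $\mathcal X=\{0,1\}$ and $\hat x=0$:
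$$(\mathrm P^+)\quad f_0=\xi,\ f_1=-k;\qquad\qquad(\mathrm P^-)\quad f_0=k,\ f_1=\xi.$$
In $(\mathrm P^\pm)$ we have $G-\mathbb E[G_n]=\pm b_n(H)$. So every upward biased estimator $T$ satisfies $\mathbb E[T-G_n]\ge\pm b_n(H)$. For $\mathcal F=\mathcal F_c$ and every $F$, the supremum of $\mathbb E[T-G_n]/q_n(H,F)$ over these programs is therefore at least $\kappa_n(F)$. This is the quantity that bounds our correction in part (a).

For $\mathrm{CVaR}_{1/2}$ and $H$ Bernoulli$(1/2)$, with sample frequency $\hat p$, we get $b_n(H)=\mathbb E(1-2\hat p)^+\sim(2\pi n)^{-1/2}$. Thus no upward biased estimator satisfies the conclusion of (c) if differentiability is dropped.

### 5.2 Tractability

The definition of $\kappa_n^\pm$ involves a supremum over distributions, and we do not claim that it is tractable for every $\rho$. By Remark 1, however, upper bounds suffice.

**Example 1 (Coherent risk measures on $L^p$: a closed form).** Suppose $|\rho(Y)-\rho(Y')|\le L\|Y-Y'\|_{L^p}$, with $1\le p<\infty$. Every real-valued coherent risk measure on $L^p$ has this property [18]. Take $w(t)=(1+t^2)^p$, and let $\mathcal F$ consist of all cdfs with a finite moment of order $2p+1$.

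With $\psi(t)=t|t|^{p-1}$ we have $|y-y'|^p\le2^{p-1}|\psi(y)-\psi(y')|$. For the quantile coupling $(Y,Y')$ of $F$ and $H$, the Cauchy–Schwarz inequality gives
$$\mathbb E|Y-Y'|^p\le2^{p-1}\int\psi'\,|F-H|\,dt\le p2^{p-1}\sqrt\pi\,\|F-H\|.$$
So $\rho$ is Hölder of order $1/p$, with constant $L_p:=L(p2^{p-1}\sqrt\pi)^{1/p}$. By Lemma 2(a), we may use
$$\Delta_n^\pm(x)=2L_p\,n^{-1/(2p)}\big(1+n\|F''_x-F'_x\|^2\big).$$
Evaluating this margin requires only sorting the sample and integrating $w$ between consecutive values. It is at most $2L_pn^{-1/(2p)}Z_n$, so the rate in Theorem 2(b) is retained. The example covers both programs of Proposition 1, with $p>2$ and $p=1$ respectively. We do not claim that the rate is optimal for $p>1$.

**Example 2 (Distortion risk measures: a computable first-order exact estimator).** Let $h$ be a Lipschitz distortion, $\rho(H)=\int\big(h(1-H)-1+e_0\big)dt$, and $w(t)=1+t^2$. Then $\rho$ is Lipschitz for $\|\cdot\|$.

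Enlarge $\mathcal F$ to all measurable $H:\mathbb R\to[0,1]$ with $\int w|H-e_0|\,dt<\infty$. Put $H_n(t):=n^{-1}\sum_i\mathbf 1\{\zeta_i\le H(t)\}$, with independent uniform variables $\zeta_i$. The proofs of Lemma 2 and Theorems 1 and 2 do not use monotonicity of $H$, so they apply unchanged.

The supremum over $H$ now separates in $t$. Let $B_nh$ be the Bernstein polynomial of $h$. For an empirical cdf $F$, the number $\kappa_n^\pm(F)$ is the infimum of all $c>0$ with
$$\int\max_{0\le s\le1}\Big\{\pm(h-B_nh)(s)-c\,w(t)\big[s(1-s)+n(s-1+F(t))^2\big]\Big\}\,dt\le c.$$
It can be found by bisection.

If $h$ is concave and the support of $F$ is an interval, then $\rho$ is strictly differentiable at $F$. Indeed, for almost every $t$, the difference quotients of $h$ near $1-F(t)$ converge to $h'(1-F(t))$. Hence
$$\rho(H)-\rho(H')=-\int\big(h'(1-F)+\epsilon\big)(H-H')\,dt,$$
where $\epsilon$ is bounded and tends to zero in the finite measure $dt/w$ as $H,H'\to F$. The remainder is at most $(\int\epsilon^2/w\,dt)^{1/2}\|H-H'\|$. So Theorem 2(c) covers CVaR and every spectral measure with bounded spectrum, provided the relevant costs have interval supports.

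When $\rho$ is not concave in the cdf, the margin can make $L_n$ nonconvex even in a convex program. Minimax duality avoids this, at the cost of a pilot sample. The difference from [1] is that $\mu$ is chosen at a saddle point rather than at $\hat x$.

**Proposition 3 (Convex programs).** *Let $\rho=\sup_{\mu\in\mathcal M}\rho_\mu$ be continuous, with $\mathcal M$ convex. Let $\mathcal X$ be convex, and let the costs be bounded, convex in $x$ and uniformly Lipschitz in $x$. Let $\tilde F_x$ be the empirical cdfs of an independent sample of size $n$, and let $\tilde\mu$ be a measurable $1/n$-optimal solution of $\sup_{\mu\in\mathcal M}\min_x\rho_\mu(\tilde F_x)$. Then*
$$U_n-\min_x\rho_{\tilde\mu}(F_{n,x})$$
*is nonnegative, is upward biased, and converges to $G$ in mean.*

*Proof.* Nonnegativity follows from $\rho_{\tilde\mu}\le\rho$. Empirical CVaR is biased downward, so given the pilot sample,
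$$\mathbb E\min_x\rho_{\tilde\mu}(F_{n,x})\le\min_x\rho_{\tilde\mu}(F_x)\le z^*.$$
Together with Theorem 1, this gives the upward bias.

Let $(Y,Y')$ be the quantile coupling of $F,H\in\mathcal F_k$, and let $A:=\{|Y-Y'|>\eta\}$. By subadditivity and monotonicity,
$$\sup_\mu|\rho_\mu(F)-\rho_\mu(H)|\le\rho(|Y-Y'|)\le\eta+2k\rho(\mathbf 1_A).$$
Here $\mathbb P(A)\le\sqrt{2k}\,\|F-H\|/\eta$, and continuity gives $\rho(\mathbf 1_A)\to0$ as $\mathbb P(A)\to0$. By Lemma 3, $\sup_{\mu,x}|\rho_\mu(F_{n,x})-\rho_\mu(F_x)|\to0$ in mean. The same holds for $\tilde F_x$.

The function $\rho_\mu(\tilde F_x)$ is affine in $\mu$, and it is convex and continuous in $x$ on a compact convex set. The minimax theorem [20] therefore gives $\sup_\mu\min_x\rho_\mu(\tilde F_x)=\min_x\rho(\tilde F_x)$. It follows that $\min_x\rho_{\tilde\mu}(F_{n,x})\to z^*$ in mean. The proof of Theorem 2(a) gives $U_n\to\hat z$ in mean. ∎

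## 6 Continuity is necessary

We finish by showing that the class of risk measures cannot be enlarged. The obstruction appears already with two decisions and a known bound on the costs.

**Theorem 3 (Characterization).** *Let $\rho$ be a law invariant monetary risk measure on the bounded random variables. The following are equivalent.*

(i) *$\rho$ is continuous.*

(ii) *There are estimators $T_n$, $n\ge2$, each using only $n$ i.i.d. sampled cost functions, such that $G\le\mathbb E[T_n]<\infty$ and $\mathbb E[T_n]\to G$ in every program whose costs are bounded and uniformly Lipschitz in $x$.*

(iii) *For each $k$ and each of the programs $(\mathrm P^\pm)$ of Remark 4, there are integrable, possibly randomized estimators $T_n$, based on $n$ i.i.d. draws of $\xi$, such that $G\le\mathbb E[T_n]$ and $\mathbb E[T_n]\to G$ for all $H\in\mathcal F_k$.*

*Proof.* Lemma 1 and Theorems 1 and 2(a) show that (i) implies (ii). Clearly (ii) implies (iii).

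Assume (iii) and fix $k$. After averaging over the randomization, each $T_n$ is a real function on $[-k,k]^n$. This function is bounded. Otherwise, choose distinct points $y^j$ with $|T_n(y^j)|\ge2^{jn}$ for $j\ge1$. Let $H$ be the mixture that gives weight $2^{-j}$ to the empirical distribution of the coordinates of $y^j$. The sample equals $y^j$ with probability at least $(2^{-j}/n)^n$. Hence $\mathbb E|T_n|=\infty$, a contradiction.

It follows that $H\mapsto\mathbb E_H[T_n]$ is continuous in total variation. In $(\mathrm P^+)$,
$$\rho(H)-\rho(e_{-k})=G=\inf_n\mathbb E_H[T_n],$$
so $\rho$ is upper semicontinuous in total variation on $\mathcal F_k$. In $(\mathrm P^-)$ we have $G=\rho(e_k)-\rho(H)$, and the same argument gives lower semicontinuity.

Now let $H^{(j)}\to H$ weakly in $\mathcal F_k$, and fix $\eta>0$. Choose a grid $-k=t_0<\dots<t_J=k$ of mesh at most $\eta$ whose interior points are not atoms of $H$. Round every value up to the nearest of $t_1,\dots,t_J$. The rounded distributions converge in total variation, so their risks converge. Because $\rho$ is monetary, rounding changes each risk by at most $\eta$. Hence $\limsup_j|\rho(H^{(j)})-\rho(H)|\le2\eta$, which proves (i). ∎

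In particular, value-at-risk and the essential supremum admit no such estimators. A law invariant coherent risk measure admits them exactly when $\rho(\mathbf 1_A)\to0$ as $\mathbb P(A)\to0$, since the coupling bound in the proof of Proposition 3 shows that this condition implies continuity.
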